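\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\CPE}{\mathrm{CPE}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Optimal Unique Entity Estimation from Sampled Links\\ with Arbitrary Cluster Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A database of $M$ records describes an unknown number of entities, and each link between two duplicate records is observed independently with probability $p$. Chen, Shrivastava and Steorts gave an estimator of the number of entities that is unbiased provided that sampling never splits a cluster of four or more records. We remove this proviso. For every $p$ and all cluster sizes we find the minimum variance unbiased estimator and its exact variance, which is $O(M)$ for fixed $p$. The worst-case mean squared error of the earlier estimator is of order $M^2$. We then determine how well any estimator, biased or not, can do. For fixed $p$ our estimator is asymptotically minimax, including the constant. When $\log^{-2}M\ll p\ll\log^{-1}M$, the minimax mean squared error is
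\[
M^2\exp\{-(e/\pi^2+o(1))\,p\log^2M\}.
\]
In particular, error $o(M)$ is attainable if and only if $p\log^2M\to\infty$, whereas unbiased estimation fails as soon as $p\log M\to0$.
\end{abstract}

\section{Introduction}

Casualty lists, voter files and catalogues that are merged from several sources mention many individuals more than once. Often the quantity of interest is only the number $n$ of distinct entities among the $M$ records, and labeling all pairs of records to find it is too expensive. Motivated by the count of documented deaths in the Syrian conflict, \citet{CSS} proposed to label a small set of pairs, chosen by locality sensitive hashing (LSH) so that each true link is found with probability $p$. They estimate $n$ from the component sizes of the graph of discovered links.

Their main theorem states that this estimator, called LSHE, is unbiased, and gives its variance. It assumes that all clusters of size at least four survive the sampling intact. For $p<1$ this is guaranteed only when there are no such clusters. In this paper we look for estimators that meet three requirements:
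\begin{enumerate}
\item The guarantee holds for every configuration of duplicates.
\item The error is known, both for fixed $p$ and when $p$ is small.
\item No other estimator based on the observed links does appreciably better.
\end{enumerate}

\subsection{Related Work on Counting Entities}

The closest work is \citet{CSS}, whose sampling model we use. We know of no later result that removes their assumption or gives minimax bounds in this model.

A sharp theory does exist when \emph{vertices} are sampled and the induced subgraph is observed. Unbiased estimators go back to \citet{Goodman} and \citet{Frank}. \citet{KW} obtained minimax rates for chordal graphs and unions of cliques, and \citet{KSO} treated general graphs. For unions of cliques, vertex sampling is the distinct elements problem. There \citet{WY} found the order of the logarithm of the risk by discrete polynomial approximation, and \citet{PW} found the exponent at a fixed sampling fraction by convex duality and complex analysis. We borrow from these two papers the plan of designing a linear estimator through its bias and dualizing to obtain a lower bound. Their theorems concern one independent observation per cluster. Under edge sampling a cluster leaves several fragments, and we do not see which fragments belong together.

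Algorithms that explore neighborhoods \citep{CRT} or read all edges in random order \citep{PS} can check whether a component is complete, which is impossible here. Finally, the parity coefficients $g_j$ in our estimator appear in \citet{MN}, where they give the asymptotic expansion of the probability that a random graph is connected.

Section~\ref{sec:background} collects background. Section~\ref{sec:main} defines the estimators and states the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendices~\ref{app:unbiased} and~\ref{app:minimax}.

\subsection{Challenges and Proposed Solutions}

A large clique can split in very many ways, which is why \citet{CSS} stopped at triangles. The expected component counts do satisfy a triangular linear system. However, solving it does not show that the solution has small variance, and under vertex sampling with a fraction below $1/2$ the analogous solution has exponentially large variance \citep{KW}. For small $p$ there is a further difficulty. Clusters of size near $1/p$ become critical random graphs, so fragments of many different sizes all carry information.

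\medskip\noindent\textbf{Our Contributions:} We solve the linear system in terms of the parity of the number of components of a random graph. This gives bounded weights for every $p$, an exact variance formula, and optimality among unbiased estimators (Theorems~\ref{thm:unbiased} and~\ref{thm:monotone}). Our main result, Theorem~\ref{thm:minimax}, concerns all estimators. It gives the exact asymptotic minimax risk for fixed $p$, the sharp constant $e/\pi^2$ in the exponent for sparse sampling, and the order of the exponent for every $p\le1/2$.

\section{Random Graphs and Polynomials}\label{sec:background}

In this section we record the facts on which the analysis rests. Throughout, $0<p<1$, $q=1-p$ and $\sigma=-\log q\ge p$. Logarithms are natural.

\subsection{Fragments of a Clique}

Sampling the edges of a $k$-clique gives the Erd\H{o}s--R\'enyi graph $G(k,p)$. Let $\kappa_k$ be its number of components and let $P_k=\Pr(\kappa_k=1)$. We write $\E_k$ for expectation over $G(k,p)$, and $C$ ranges over its components. Call a vertex set \emph{closed} if it is a union of components. The expected numbers of closed sets and of components of size $j$ are
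\[
b_{k,j}=\binom kj q^{j(k-j)}\qquad\text{and}\qquad a_{k,j}=b_{k,j}P_j .
\]
Both vanish for $j>k$, and the identity $\sum_j j\,a_{k,j}=k$ determines the $P_k$ recursively \citep{Gilbert}. The next lemma follows from standard arguments, given in Appendix~\ref{app:graphs}.

\begin{lemma}\label{lem:graph}
Let $j,k,s\ge1$ and $\varphi=\prod_{i\ge1}(1-q^i)$.
\begin{enumerate}
\item[(a)] For commuting variables $u_1,u_2,\dots$,
\[
\E_k\prod_C(1+u_{|C|})=1+\sum_{i=1}^k b_{k,i}\,\E_i\prod_Cu_{|C|}.
\]
\item[(b)] $\E\kappa_k\le1/p$ and $P_j\ge\varphi\ge e^{-\pi^2/(6p)}$.
\item[(c)] $(1-q^j)^j/j\le P_j\le j^{j-2}p^{j-1}$.
\item[(d)] $\E_j\bigl[\mathbf 1\{\kappa_j=s\}\prod_C|C|\bigr]\le jP_j\,p^{-(s-1)}/(s-1)!$.
\item[(e)] If $kp\le\theta<1$, then $a_{k,j}\le k(\theta e^{1-\theta})^{j-1}$.
\end{enumerate}
\end{lemma}

\subsection{Polynomials on the Integers}

We use two published inequalities. Let $Q$ be a real polynomial of degree at most $d$, where $1\le d<N$. By \citet{CR}, there is an absolute constant $C_0$ such that
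\begin{equation}\label{eq:CR}
\max_{x\in[0,N]}|Q(x)|\le C_0e^{C_0d^2/N}\max_{k\in\{0,\dots,N\}}|Q(k)|.
\end{equation}
By Lemma 1 of \citet{WY}, the minimum of $\sum_{k=1}^NQ(k)^2$ subject to $Q(0)=1$ is $\bigl[\binom{N+d+1}{d+1}/\binom N{d+1}-1\bigr]^{-1}$. Hence
\begin{equation}\label{eq:WY}
\sum_{k=1}^NQ(k)^2\ge Q(0)^2\prod_{i=0}^d\frac{N-i}{N+1+i}.
\end{equation}

\section{Unique Entity Estimation}\label{sec:main}

In this section we fix the model, work through an example, and present the estimators with their optimality properties.

\subsection{Notation}

The $M$ records are the vertices of a graph $G^*$ in which two records are adjacent when they describe the same entity. Thus $G^*$ is a disjoint union of $n$ cliques, which we call clusters, and $n_k^*$ of them have size $k$. We observe the graph $G'$ on the same vertices that retains each edge of $G^*$ independently with a known probability $p$. This is the model in which \citet{CSS} compute the splitting probabilities behind their theorem. Let $n_j'$ be the number of components of $G'$ of size $j$. We call $(n_j')_{j\ge1}$ the \emph{profile} of $G'$.

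The minimax risk is
\[
R(M,p)=\inf_{\hat n}\max_{G^*}\E\bigl[(\hat n(G')-n)^2\bigr],
\]
where $\hat n$ is any estimator and $G^*$ is any union of cliques on $M$ vertices. For a sequence of weights $w$, put
\[
\hat n_w=\sum_{j\ge1}w_jn_j',\qquad h_w(k)=1-\sum_{j\ge1}w_ja_{k,j}.
\]
Then $n-\E\hat n_w=\sum_kn_k^*h_w(k)$, so we call $h_w$ the \emph{bias function}. Note that $h_w(0)=1$.

\subsection{Illustrative Example}

LSHE is the estimator $\hat n_w$ with
\begin{equation}\label{eq:LSHE}
w_1=1,\qquad w_2=\frac{2p-1}{p},\qquad w_3=\frac{1-6pq^2}{p^2(3-2p)},\qquad w_j=1\quad(j\ge4).
\end{equation}
Take one entity with four records and $p=1/2$. The expected numbers of fragments of sizes $1,2,3,4$ are $\frac12,\frac3{16},\frac14,\frac{19}{32}$, and the weights are $1,0,\frac12,1$. So LSHE counts this entity $39/32$ times on average. Changing $w_4$ to $12/19$ removes the error.

For general $p$, the excess per cluster of size four is
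\[
q^3(4p^3+15p^2q-6pq^2+q^3)>0 .
\]
On a database with $\lfloor M/4\rfloor$ such clusters, the mean squared error of LSHE is therefore of order $M^2$ for every fixed $p<1$.

\subsection{Proposed Unique Entity Estimator}

Let
\[
g_j=\E(-1)^{\kappa_j-1}=\Pr(\kappa_j\text{ is odd})-\Pr(\kappa_j\text{ is even}).
\]
We define the \emph{Component Parity Estimator} by
\begin{equation}\label{eq:CPE}
\CPE=\sum_{j\ge1}\frac{g_j}{P_j}\,n_j' .
\end{equation}
Its first three weights are those in \eqref{eq:LSHE}. By Lemma~\ref{lem:graph}(b), all its weights are at most $1/\varphi$ in absolute value.

\subsection{Optimality Properties}

The first theorem makes no assumption on the cluster sizes.

\begin{theorem}\label{thm:unbiased}
For every $G^*$ and every $p\in(0,1)$,
\begin{equation}\label{eq:var}
\E[\CPE]=n,\qquad \V[\CPE]=\sum_{k\ge2}n_k^*v_k,\qquad\text{where}\quad v_k=\sum_{j=1}^kb_{k,j}\frac{g_j^2}{P_j}-g_k .
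\end{equation}
For all $k$,
\begin{equation}\label{eq:vbound}
v_k\le \frac1{p\varphi^2}+1-2\varphi\le\frac2p\,e^{\pi^2/(3p)}.
\end{equation}
Any estimator, randomized or not, that is unbiased for all $G^*$ on $M$ vertices has variance at least $\V[\CPE]$ at each $G^*$.
\end{theorem}

Formula \eqref{eq:var} gives $v_2=q/p$ and $v_3=q^2(3p^2-p+1)/(p^2(3-2p))$, the two coefficients in Theorem~1 of \citet{CSS}. The first bound in \eqref{eq:vbound} is $O(q)$ as $p\to1$. Their monotonicity theorem also extends.

\begin{theorem}\label{thm:monotone}
For every $G^*$, $\V[\CPE]$ is nonincreasing in $p$. So is $R(M,p)$.
\end{theorem}

We now allow arbitrary estimators.

\begin{theorem}\label{thm:minimax}
Let $M\to\infty$.
\begin{enumerate}
\item[(i)] If $p\in(0,1)$ is fixed, then $R(M,p)=(1+o(1))\,M\max_k(v_k/k)$, and $\CPE$ attains this risk.
\item[(ii)] If $p\log^2M\to\infty$ and $p\log M\to0$, then
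\[
R(M,p)=M^2\exp\Bigl\{-\Bigl(\frac{e}{\pi^2}+o(1)\Bigr)p\log^2M\Bigr\}.
\]
The upper bound is attained by a linear estimator $\hat n_w$. The lower bound holds even if all clusters are known to have size at most $4/p$.
\item[(iii)] For all large $M$ and all $0<p\le1/2$, up to absolute constant factors,
\[
\log\frac{M^2}{R(M,p)}\asymp1+\min\{p\log^2M,\ \log M\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
$R(M,p)=o(M^2)$ if and only if $p\log^2M\to\infty$. If $p\log M\to\infty$, then $\CPE$ has worst-case variance at most $M^{1+o(1)}$. If $p\log M\to0$, the worst-case variance of every unbiased estimator grows faster than any power of $M$.
\end{corollary}

\subsection{Edge Sampling versus Vertex Sampling}

Keeping each vertex with probability $\sqrt p$ reveals the same expected number of links as keeping each edge with probability $p$. In the range of Theorem~\ref{thm:minimax}(ii), the risk under this vertex sampling is $M^2\exp\{-\Theta(\sqrt p\log M)\}$ \citep{WY,KW}. The two designs thus become informative at the same order of $p$, but edge sampling squares the exponent. For fixed $p<1/4$, vertex sampling has risk $M^{2-\sqrt p/(1-\sqrt p)+o(1)}$ \citep{PW}, while edge sampling has risk $\Theta(M)$.

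\subsection{Putting It Together}

Both of our estimators are specified by a bias function $h$ on the positive integers. For $\CPE$ it is zero, and for Theorem~\ref{thm:minimax}(ii) it is the function \eqref{eq:h} below. The procedure has three steps.
\begin{enumerate}
\item \textbf{Count the components.} Traverse $G'$ to find its profile and its largest component size $j_{\max}$.
\item \textbf{Compute the weights.} For $k=1,\dots,j_{\max}$, set
\[
P_k=1-\sum_{j=1}^{k-1}\frac jk\,b_{k,j}P_j,\qquad
w_k=\frac1{P_k}\Bigl(1-h(k)-\sum_{j=1}^{k-1}b_{k,j}P_jw_j\Bigr).
\]
\item \textbf{Report} $\sum_jw_jn_j'$.
\end{enumerate}
Given the values of $h$, this takes $O(j_{\max}^2)$ arithmetic operations beyond the traversal. It needs no labels other than those used by LSHE.

\section{Discussion}\label{sec:discussion}

Under independent edge sampling, unbiased entity counting needs no restriction on the cluster sizes, and for fixed $p$ it is asymptotically minimax. Biased estimators extend the usable range of $p$ from order $1/\log M$ to order $1/\log^2M$, and nothing works below that. For $p$ of order exactly $1/\log M$ we have determined the exponent of the risk only up to constants.

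All of these are statements about the model of Section~\ref{sec:main}. An actual LSH sampler finds links with unequal probabilities and with dependence, and $p$ must be estimated. We have not analyzed these effects or reanalyzed the Syrian data. The model also leaves open which non-matching pairs are examined, so our optimality claims concern estimators based on $G'$.

\appendix

\section{Proofs for the Unbiased Estimator}\label{app:unbiased}

\subsection{Random Graph Estimates}\label{app:graphs}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
(a) Expanding the product gives one term for each closed set. Given that a set of size $i$ is closed, the graph inside it is $G(i,p)$.

(b) The least vertex of a component has no smaller neighbor, and vertex $i+1$ has this property with probability $q^i$. So $\E\kappa_k\le\sum_{i\ge0}q^i=1/p$. The graph is connected if every vertex but the first has a smaller neighbor. These events are independent, so $P_j\ge\varphi$. Finally,
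\[
-\log\varphi\le-\frac1\sigma\int_0^\infty\log(1-e^{-x})\,dx=\frac{\pi^2}{6\sigma}.
\]

(c) The upper bound is a union bound over spanning trees. For the lower bound, explore the graph from vertex $1$, processing one discovered vertex per step. The exploration can be generated from independent geometric discovery times $T_2,\dots,T_j$ with parameter $p$. The graph is connected exactly when $\#\{i:T_i\le t\}\ge t$ for $1\le t<j$, that is, when $(T_i)$ is a parking function. This event is decreasing in the $T_i$. Given that all $T_i\le j$, which has probability $(1-q^j)^{j-1}$, the $T_i$ are independent and stochastically smaller than the uniform law on $\{1,\dots,j\}$. There are $j^{j-2}$ parking functions of length $j-1$ \citep{KoW}, so the conditional probability is at least $1/j$.

(d) A graph on $j$ vertices with $s$ components can be made connected by adding $s-1$ edges in $j^{s-2}\prod_C|C|$ ways \citep{Moon}. Doing so multiplies its probability by $(p/q)^{s-1}\ge p^{s-1}$. The added edges are bridges, so a given connected graph arises at most $\binom{j-1}{s-1}\le j^{s-1}/(s-1)!$ times. Summing probabilities gives (d).

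(e) If a vertex lies in a component of size at least $j$, then the first $j-1$ steps of the exploration from it find at least $j-1$ edges in at most $k(j-1)$ trials. Apply the Chernoff bound and sum over the vertices.
\end{proof}

\subsection{Expectation}

Let $Y_k=\sum_Cg_{|C|}/P_{|C|}$ be the contribution of a cluster of size $k$ to \eqref{eq:CPE}. Then $\E Y_k=\sum_{j\ge1}b_{k,j}g_j$. Lemma~\ref{lem:graph}(a) with all $u_i=-1$ reads $0=1-\sum_{j\ge1}b_{k,j}g_j$. Hence $\E Y_k=1$ and $\E[\CPE]=n$.

\subsection{Variance}

Separating equal and distinct pairs of components gives
\[
\E Y_k^2=\sum_{j\ge1}b_{k,j}\frac{g_j^2}{P_j}+\sum_{i,j\ge1}b_{k,i}b_{k-i,j}\,g_ig_j .
\]
The double sum is the expectation of $\sum(-1)^{c(S)+c(T)}$, where $(S,T)$ ranges over ordered pairs of disjoint nonempty closed sets and $c$ counts components. If empty sets are allowed, this sum is $(1-1-1)^{\kappa_k}$. The pairs with $S=\emptyset$ contribute $0$, as do those with $T=\emptyset$, and the pair $(\emptyset,\emptyset)$ contributes $1$. The sum over nonempty sets is therefore $(-1)^{\kappa_k}+1$, which has mean $1-g_k$. So $\V Y_k=v_k$. Clusters are independent and $v_1=0$, which proves \eqref{eq:var}.

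The first term of $v_k$ is $\sum_ja_{k,j}(g_j/P_j)^2\le\E\kappa_k/\varphi^2$. Also $g_k\ge2P_k-1\ge2\varphi-1$. Now \eqref{eq:vbound} follows from Lemma~\ref{lem:graph}(b).

\subsection{Minimum Variance and Monotonicity}\label{app:mvue}

Let $\Pi$ and $\Pi'$ be the partitions of the records into components of $G^*$ and of $G'$. The likelihood of $G'$ is
\[
\mathbf 1\{\Pi'\text{ refines }\Pi\}\;q^{|E(G^*)|}\,(p/q)^{|E(G')|},
\]
so $\Pi'$ is sufficient. Suppose $\E_\Pi f(\Pi')=0$ for all $\Pi$. Since $\Pi'$ always refines $\Pi$ and equals it with positive probability, induction along the refinement order gives $f=0$. So $\Pi'$ is complete. As $\CPE$ is a function of $\Pi'$, every unbiased estimator has conditional mean $\CPE$ given $\Pi'$. Jensen's inequality completes the proof of Theorem~\ref{thm:unbiased}.

If $p_1<p_2$, keeping each edge of a $p_2$-sample with probability $p_1/p_2$ produces a $p_1$-sample. Every estimator at rate $p_1$ is thus a randomized estimator at rate $p_2$ with the same distribution. The minimum variance property gives the first claim of Theorem~\ref{thm:monotone}. Averaging over the randomization gives the second. \qed

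\medskip\noindent\textbf{Remark:} If the records are labeled uniformly at random, then $\Pi'$ is uniform given the profile. The law of $G'$ given its profile then does not depend on the cluster sizes. We use random labels in both lower bounds below, and so may assume there that only the profile is observed.

\section{Proofs for the Minimax Risk}\label{app:minimax}

Write $L=\log M$. In Sections~\ref{app:weights}--\ref{app:lower}, asymptotic statements refer to the regime $pL^2\to\infty$, $pL\to0$. In this regime $\sigma\sim p$, and both $1/\sigma$ and $\exp\{O(\sigma L^2)\}$ are $M^{o(1)}$.

\subsection{Weights for a Prescribed Bias}\label{app:weights}

Put $z_k=e\sigma kq^k$. This number lies in $[0,1]$ and is increasing for $k\le1/\sigma$. We first show that damped polynomials in $z_k$ are bias functions of estimators with controlled weights.

\begin{lemma}\label{lem:weights}
Let $r\ge1$ be an integer. Let $Q$ be a real polynomial of degree at most $D$ with $Q(0)=1$ and with all coefficients at most $B$ in absolute value. There are weights $w$ such that $h_w(k)=q^{rk}Q(z_k)$ for all $k\ge0$ and
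\[
\sup_j|w_j|\le 11B(D+1)^{5/2}p^{-1}\exp\{2r+11\sigma D^2\}.
\]
\end{lemma}

\begin{proof}
Every function $f$ on $\{0,1,\dots\}$ has a unique expansion $f(k)=f(0)+\sum_{j\ge1}c_ja_{k,j}$. Define the seminorm $[f]=\sup_j|c_j|$. We must bound $[q^{rk}Q(z_k)]$.

Let $\gamma_0=1$ and $\gamma_i=\E_i\prod_C(q^{r|C|}-1)$. By Lemma~\ref{lem:graph}(a), $q^{rk}=\sum_{i\ge0}b_{k,i}\gamma_i$. If $G(i,p)$ has $s$ components, the largest has at least $i/s$ vertices. Bound its factor by $1$ and every other factor by $rp|C|$. Lemma~\ref{lem:graph}(d) then gives, for $i\ge1$,
\[
|\gamma_i|\le\sum_{s\ge1}(rp)^{s-1}\,\frac si\cdot\frac{iP_i}{p^{s-1}(s-1)!}=(1+r)e^rP_i\le e^{2r}P_i .
\]
In particular $[q^{rk}]\le e^{2r}$.

Let $m\ge1$. From $b_{k,m}b_{k-m,i}=b_{k,m+i}b_{m+i,m}$ we get
\[
b_{k,m}q^{r(k-m)}=\sum_{j\ge m}a_{k,j}\,\frac{b_{j,m}\gamma_{j-m}}{P_j}.
\]
For $j>m$, the number $b_{j,m}P_mP_{j-m}$ is the expected number of $m$-sets in $G(j,p)$ such that the set and its complement are both components. By Lemma~\ref{lem:graph}(d) with $s=2$, it is at most $2jP_j/(p\,m(j-m))\le4P_j/p$. The coefficient for $j=m$ is $1/P_m$. Hence
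\begin{equation}\label{eq:block}
\bigl[b_{k,m}q^{r(k-m)}\bigr]\le\frac{4e^{2r}}{pP_m}.
\end{equation}

For $d\ge1$, expand $k^d$ using the Stirling numbers of the second kind:
\[
q^{rk}z_k^d=(e\sigma)^d\sum_{m=1}^dS(d,m)\,m!\,q^{(d+r)m}\cdot b_{k,m}q^{(r+d-m)(k-m)}.
\]
Lemma~\ref{lem:graph}(c), together with $1-q^m\ge\sigma mq^m$ and $m!\le e\sqrt m\,(m/e)^m$, gives
\[
m!\,q^{m^2}/P_m\le e\,m^{3/2}(e\sigma)^{-m}.
\]
A partition of $d$ points into $d-i$ blocks is determined by a forest with $i$ edges, so $S(d,d-i)\le(d^2/2)^i/i!$. Applying \eqref{eq:block} with $r+d-m$ in place of $r$, we obtain
\[
[q^{rk}z_k^d]\le\frac{4e\,d^{3/2}e^{2r}}{p}\sum_{m=1}^dS(d,m)(e^3\sigma)^{d-m}\le\frac{11d^{3/2}}p\,e^{2r+11\sigma d^2}.
\]
Sum over the monomials of $Q$.
\end{proof}

\subsection{The Upper Bound}\label{app:upper}

We need a polynomial that equals $1$ at the origin and is small at the points $z_k$. The next lemma supplies its model. It imposes near-zeros at the first $K$ nodes and smallness on the whole half-line beyond them.

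\begin{lemma}\label{lem:H}
Let $K\to\infty$, and let $0<y_1<\dots<y_K$ satisfy $\max_k|y_k/k-1|\to0$. There is an entire function $H$, real on $\mathbb R$, with $H(0)=1$ and, for large $K$,
\begin{align*}
|H(y)|&\le e^{-(2-o(1))K}&&\text{uniformly for }y\in\{y_1,\dots,y_K\}\cup[y_K,\infty),\\
|H(y)|&\le\exp\{3K+4\sqrt K\,|\Im\sqrt y|\}&&\text{for all }y\in\mathbb C.
\end{align*}
\end{lemma}

\begin{proof}
Put $y_0=0$, $\zeta_k=\sqrt{y_K-y_k}$, $A=4\sqrt K$ and
\[
\Psi(\zeta)=\frac{e^{A\zeta}}{\zeta+\zeta_0}\prod_{k=1}^{K-1}\frac{\zeta-\zeta_k}{\zeta+\zeta_k}.
\]
By partial fractions, $\Psi(\zeta)=\int_{-\infty}^A\psi(u)e^{u\zeta}\,du$ for $\Re\zeta\ge0$, where $\psi$ is a real linear combination of the functions $e^{\zeta_ku}$, $0\le k<K$. The product has modulus one on the imaginary axis, so Plancherel's theorem gives $\int_{-\infty}^A\psi^2=1/(2\zeta_0)\le1$.

Define the even entire function $\Phi(\zeta)=2\int_0^A\psi(u)\cosh(u\zeta)\,du$. For real $\zeta>0$,
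\[
\Phi(\zeta)-\Psi(\zeta)=\int_0^A\psi(u)e^{-u\zeta}\,du-\int_{-\infty}^0\psi(u)e^{u\zeta}\,du .
\]
The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:Phi}
|\Phi(\zeta)|\le2\sqrt A\,e^{A|\Re\zeta|}\quad(\zeta\in\mathbb C),\qquad
|\Phi(\zeta)-\Psi(\zeta)|\le\zeta^{-1/2}\quad(\zeta>0).
\end{equation}
It follows that $|\Phi|\le2e\sqrt A$ on the imaginary axis and at $\zeta_1,\dots,\zeta_K$. Indeed, use the first bound if $\zeta_k\le1/A$, and otherwise use the second with $\Psi(\zeta_k)=0$.

At $\zeta_0$ the $k$th factor of the product is $y_k/(\zeta_0+\zeta_k)^2$. Also $\zeta_k/\sqrt K=\sqrt{1-k/K}+o(1)$ uniformly in $k$. Hence
\[
\frac{\log\Psi(\zeta_0)}K\longrightarrow4+\int_0^1\bigl(\log u-2\log(1+\sqrt{1-u})\bigr)\,du=4-1-1=2,
\]
and $\Phi(\zeta_0)=e^{(2+o(1))K}$ by \eqref{eq:Phi}. Take $H(y)=\Phi(\sqrt{y_K-y})/\Phi(\zeta_0)$, which is entire because $\Phi$ is even. The first claim is now proved. The second follows from \eqref{eq:Phi} and the inequality $|\Re\sqrt{y_K-y}|\le\sqrt{y_K}+|\Im\sqrt y|$, which holds because $(\Re\sqrt x)^2=(|x|+\Re x)/2$ is subadditive in $x$.
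\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}(ii)]
Fix $\theta\in(0,1)$ and put
\[
K=\Bigl\lfloor\frac{\theta^3e\sigma L^2}{4\pi^2}\Bigr\rfloor,\qquad
y(z)=\frac{(\operatorname{artanh}\sqrt{\theta z})^2}{\theta e\sigma}.
\]
The function $y$ is analytic for $|z|<1/\theta$, is increasing on $[0,1]$, and satisfies $|\Im\sqrt{y(z)}|\le\pi/(4\sqrt{\theta e\sigma})$. We have $K\to\infty$ and $\sigma K\to0$. So the nodes $y_k=y(z_k)=k(1+O(\sigma K))$, $1\le k\le K$, satisfy the hypothesis of Lemma~\ref{lem:H}. The resulting $H$ obeys
\[
|H(y(z))|\le e^{3K}M^{\theta/2}\qquad(|z|<1/\theta).
\]
By Cauchy's estimate, the $d$th Taylor coefficient of $H\circ y$ is at most $e^{3K}M^{\theta/2}\theta^d$ in absolute value. Its Taylor polynomial $Q$ of degree $D=\lceil2L/\log(1/\theta)\rceil$ is therefore within $1/M$ of it on $[0,1]$ for large $M$. We use the bias function
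\begin{equation}\label{eq:h}
h(k)=q^{6Kk}\,Q(z_k).
\end{equation}
Both $K$ and $\sigma D^2$ are $o(L)$, so Lemma~\ref{lem:weights} gives weights with $h_w=h$ and $\sup_j|w_j|\le M^{\theta/2+o(1)}$.

For $1\le k\le1/\sigma$, the point $y(z_k)$ lies in $\{y_1,\dots,y_K\}\cup[y_K,\infty)$. Hence $|h(k)|\le e^{-(2-o(1))K}+1/M$. For $k>1/\sigma$ we have $q^{6Kk}\le e^{-6K}$, and $|Q(z_k)|\le e^{3K}+1$ because $y(z_k)\ge0$. The absolute bias of $\hat n_w$ is thus at most $Me^{-(2-o(1))K}$ for every $G^*$.

A cluster of size $k$ contributes at most $\sup_jw_j^2\,\E\kappa_k^2\le\sup_jw_j^2\,k/p$ to the variance. Therefore
\[
\E(\hat n_w-n)^2\le M^2e^{-(4-o(1))K}+M^{1+\theta+o(1)}=M^2\exp\{-(\theta^3e/\pi^2+o(1))\,pL^2\}.
\]
Let $\theta$ tend to $1$ sufficiently slowly.
\end{proof}

\subsection{The Bias of Bounded Weights}\label{app:bias}

Let $J=\lfloor1/\sigma\rfloor$. We show that the bias just obtained cannot be improved by weights of size about $\sqrt M$.

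\begin{lemma}\label{lem:bias}
If $\max_{j\le J}|w_j|\le M^{1/2+o(1)}$, then
\[
\varepsilon:=\max_{1\le k\le J}\frac{|h_w(k)|}k\ge\exp\Bigl\{-\Bigl(\frac e{2\pi^2}+o(1)\Bigr)\sigma L^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1$. Fix $\alpha'>\alpha>2\sqrt e/\pi$, and fix $X>0$ so large that $\frac{\sqrt e}2(\frac4\pi+\frac1X)<\alpha$. The tree function $\Lambda(z)=\sum_{j\ge1}j^{j-1}(z/e)^j/j!$ satisfies $|\Lambda|<1$ and $\Lambda e^{1-\Lambda}=z$ on the open unit disk. Put
\[
\lambda(\zeta)=\Lambda(\tanh^2\zeta),\qquad|\Im\zeta|<\pi/4,
\]
and fix $\theta\in(\lambda(X),1)$. Implied constants may depend on these choices.

\emph{Step 1: an entire extension of the bias.} By Lemma~\ref{lem:graph}(e), there is $D=O(L)$ such that for all $k\le\theta/\sigma$ the terms with $j>D$ contribute at most $1/M$ to $h_w(k)$. For large $M$ we have $D\le J$. The entire function
\[
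f(x)=1-\sum_{j=1}^Dw_jP_j\binom{x/\sigma}je^{-jx+\sigma j^2}
\]
then satisfies
\begin{equation}\label{eq:fnodes}
f(0)=1,\qquad|f(\sigma k)|\le\varepsilon k+1/M\quad(1\le k\le\theta/\sigma).
\end{equation}
By Lemma~\ref{lem:graph}(c), its $j$th term has modulus at most
\[
|w_j|\,\sigma^{-1}e^{\sigma D^2}\bigl((|x|+\sigma D)e^{1-\Re x}\bigr)^j .
\]
Hence $|f|\le e^{O(L)}$ on $|x|\le2$. At $x=\lambda(\zeta)$ the base of the power is at most $1+e^2\sigma D$, and so
\begin{equation}\label{eq:strip}
|f(\lambda(\zeta))|\le M^{1/2+o(1)}\qquad(|\Im\zeta|<\pi/4).
\end{equation}

\emph{Step 2: the real interval.} By the bound on $|x|\le2$, a Taylor polynomial of degree $O(L)$ is within $1$ of $f$ on $[0,1]$. By \eqref{eq:fnodes}, it is at most $J+2$ in absolute value at the points $\sigma k$ with $0\le k\le\theta/\sigma$. Inequality \eqref{eq:CR} now gives
\begin{equation}\label{eq:real}
|f|\le(J+3)\,e^{O(\sigma L^2)}=M^{o(1)}\qquad\text{on }[0,\lambda(X)].
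\end{equation}

\emph{Step 3: growth near the origin.} Let $\omega(\zeta)=\frac1\pi\arg\frac{X+\zeta}{X-\zeta}$ be the harmonic measure of $\mathbb R\setminus[-X,X]$ in the upper half-plane. On the strip $0<\Im\zeta<\pi/4$, the function $\frac4\pi\Im\zeta+\omega(\zeta)$ is bounded, nonnegative and harmonic. It is at least $1$ on the boundary outside $[-X,X]$. By \eqref{eq:strip}, \eqref{eq:real} and the maximum principle for subharmonic functions that are bounded above,
\[
\log|f(\lambda(\zeta))|\le\frac L2\Bigl(\frac4\pi\Im\zeta+\omega(\zeta)\Bigr)+o(L)
\]
uniformly on this strip. For $|\zeta|\le X/2$ we have $\omega(\zeta)\le\Im\zeta/X$. The lower half of the strip follows by conjugation.

Near the origin, $\mu=\sqrt{\lambda(\zeta)}=\zeta/\sqrt e+O(\zeta^3)$ is an analytic change of variable with real coefficients. So $|\Im\zeta|\le(\sqrt e+O(|\mu|^2))|\Im\mu|$. By the choice of $X$, there is a fixed $\eta\in(0,\sqrt\theta)$ such that
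\begin{equation}\label{eq:local}
\log|f(\mu^2)|\le\alpha L|\Im\mu|+o(L)\qquad(|\mu|\le2\eta).
\end{equation}

\emph{Step 4: reduction to a polynomial.} Fix $\tau\in(0,1)$ with $\alpha\sinh\tau<\alpha'\tau$, and expand $f(\eta^2\sin^2t)=\sum_{j\ge0}c_j\cos2jt$. Shifting the Fourier integral to $|\Im t|=\tau$ and using \eqref{eq:local} gives
\[
|c_j|\le2\exp\{\alpha\eta L\sinh\tau-2j\tau+o(L)\}.
\]
Put $d=\lceil\alpha'\eta L/2\rceil$ and $N=\lfloor\eta^2/\sigma\rfloor$. Then $\sum_{j>d}|c_j|\le M^{-c}$ for a fixed $c\in(0,1)$. Since $\cos2jt$ is a polynomial of degree $j$ in $\sin^2t$, there is a real polynomial $Q$ of degree at most $d$ with $|Q(x)-f(\sigma x)|\le M^{-c}$ on $[0,N]$. By \eqref{eq:fnodes}, $Q(0)=1+o(1)$ and $|Q(k)|\le(\varepsilon+2M^{-c})k$ for $1\le k\le N$.

Let $m=\lceil\sqrt N\rceil$, and define the polynomial $S$ by $S(N\sin^2t)=(\sin mt/(m\sin t))^4$. Then $S(0)=1$ and $|S(k)|\le k^{-2}$ for $1\le k\le N$. Its degree is $2m-2=o(d)$, because $\sigma L^2\to\infty$. Also $d=o(N)$, because $\sigma L\to0$. Applying \eqref{eq:WY} to $QS$ yields
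\[
2(\varepsilon+2M^{-c})^2\ge\exp\{-(1+o(1))d^2/N\}=\exp\{-(\alpha'^2/4+o(1))\sigma L^2\}.
\]
The right side is $M^{-o(1)}$, so the term $M^{-c}$ is negligible. Let $\alpha'\downarrow2\sqrt e/\pi$.
\end{proof}

\subsection{The Lower Bound for All Estimators}\label{app:lower}

We use the method of two priors \citep[Section 2.7.4]{Tsybakov}. Duality provides priors whose expected profiles nearly agree. The main work is to make the whole laws of the profiles agree, although fragments of one cluster are dependent.

\emph{Step 1: duality.} Let $B=M^{1/2}\sigma^{-5}$ and
\[
\varepsilon_*=\min_{w\in\mathbb R^J}\max\Bigl\{\max_{1\le k\le J}\frac{|h_w(k)|}k,\ \max_{j\le J}\frac{|w_j|}B\Bigr\}.
\]
Taking $w=0$ shows $\varepsilon_*\le1$, so a minimizer has $|w_j|\le B$. By Lemma~\ref{lem:bias},
\begin{equation}\label{eq:epsstar}
\varepsilon_*\ge\exp\{-(e/(2\pi^2)+o(1))\sigma L^2\}=M^{-o(1)}.
\end{equation}
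Now $\varepsilon_*$ is the $\ell_\infty$ distance in $\mathbb R^{2J}$ from the vector $((1/k)_k,0)$ to the subspace of vectors $((\sum_jw_ja_{k,j}/k)_k,\ w/B)$. Some functional of $\ell_1$ norm one vanishes on this subspace and attains the distance. Writing its first $J$ coordinates as $k\nu_k$, we obtain $\nu\in\mathbb R^J$ with
\begin{equation}\label{eq:nu}
\sum_k\nu_k=\varepsilon_*,\qquad\sum_kk|\nu_k|\le1,\qquad\sum_j\Bigl|\sum_k\nu_ka_{k,j}\Bigr|\le\frac1B.
\end{equation}

\emph{Step 2: a background that smooths every coordinate.} We identify a signed measure on profiles with its generating series in $x_1,x_2,\dots$, and let $\|\cdot\|$ be the sum of the absolute values of the coefficients. Convolution becomes multiplication, and the norm is submultiplicative. Put $u_j=x_j-1$, $F_k=\E_k\prod_Cx_{|C|}$ and $F_0=1$.

Fix $j\le J$. The numbers $\binom{k-1}{j-1}q^{j(k-j)}(1-q^j)^j$, $k\ge j$, form a negative binomial law with mean $j/(1-q^j)\le2/\sigma$. By Markov's inequality, some value $k_j\le4/\sigma$ has mass at least $\sigma/8$. Lemma~\ref{lem:graph}(c) then gives
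\[
\frac{a_{k_j,j}}{k_j}\ge\frac{\sigma}{8j^2}\ge\beta:=\frac{\sigma^3}8 .
\]
Marking a component of size $j$ shows that $\partial F_k/\partial x_j=a_{k,j}F_{k-j}$. The degree of $F_k$ in $x_j$ is at most $k$, so $F_{k_j}\ge\beta x_jF_{k_j-j}$ coefficient by coefficient. Consequently
\[
\frac{F_{k_j}+F_{k_j-j}}2=\beta\,\frac{1+x_j}2\,F_{k_j-j}+(1-\beta)\widetilde F_j
\]
for some probability law $\widetilde F_j$. This extraction of a fair coin is the classical Bernoulli part decomposition \citep{McDonald}.

Let $m=\lfloor M\sigma^3/8\rfloor$ and $W_j=((F_{k_j}+F_{k_j-j})/2)^m$. The norm of $u_j((1+x_j)/2)^i$ is twice the largest $\mathrm{Bin}(i,1/2)$ probability, and so is at most $2/\sqrt{i+1}$. Expanding the $m$th power, with $I\sim\mathrm{Bin}(m,\beta)$, we get
\[
\|u_jW_j\|\le\E\frac2{\sqrt{I+1}}\le\rho:=\frac2{\sqrt{m\beta}}=O(\sigma^{-3}M^{-1/2}).
\]
Put $W=\prod_{j\le J}W_j^J$. This is the law of the profile produced by the following \emph{background}. For each $j\le J$ take $Jm$ independent clusters, each of size $k_j$ or $k_j-j$ with equal probability, where size zero means no cluster. The background uses at most $4J^2m/\sigma\le M/2$ records.

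Let $U_j=\E_j\prod_Cu_{|C|}$ for $j\le J$. There are at most $J$ factors $u_{|C|}$, so each can be paired with its own copy of $W_{|C|}$ in $W$. By Lemma~\ref{lem:graph}(d), for large $M$,
\begin{equation}\label{eq:smooth}
\|U_jW\|\le\sum_{s\ge1}\Pr(\kappa_j=s)\rho^s\le j\rho\,e^{\rho/p}P_j\le2J\rho P_j .
\end{equation}

\emph{Step 3: the two priors.} Let $\nu^+$ and $\nu^-$ be the positive and negative parts of $\nu$. Under the prior $\pm$, add to the background an independent $\mathrm{Poisson}(M\nu_k^\pm/4)$ number of clusters of each size $k\le J$. The sampled profile has law $e^{\Gamma_\pm}W$, where $\Gamma_\pm=\frac M4\sum_k\nu_k^\pm(F_k-1)$. We have
\[
e^{\Gamma_+}-e^{\Gamma_-}=(\Gamma_+-\Gamma_-)\int_0^1e^{t\Gamma_++(1-t)\Gamma_-}\,dt,
\]
and the integral is a probability law. By Lemma~\ref{lem:graph}(a),
\[
\Gamma_+-\Gamma_-=\frac M4\sum_{j=1}^J\Bigl(\sum_k\nu_kb_{k,j}\Bigr)U_j .
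\]
Since $b_{k,j}P_j=a_{k,j}$, the bounds \eqref{eq:nu} and \eqref{eq:smooth} give
\begin{equation}\label{eq:TV}
\|e^{\Gamma_+}W-e^{\Gamma_-}W\|\le\frac{MJ\rho}{2B}=O(\sigma)\to0 .
\end{equation}

The number of records in the Poisson clusters has mean at most $M/4$ and variance at most $MJ/4$. So with probability $1-o(1)$ at most $M$ records have been used. In that case we add singletons until there are exactly $M$ records. Otherwise we use $M$ singletons instead. We then label the records at random. The padded profile is a function of the unpadded one. By \eqref{eq:TV} and the remark in Appendix~\ref{app:mvue}, the two laws of $G'$ are at total variation distance $o(1)$.

\emph{Step 4: separation.} With probability $1-o(1)$, $n$ equals $Z=M-\sum(k-1)$, where the sum is over the sizes $k$ of the nonempty clusters before padding. Under each prior $\V Z=O(M/\sigma)$. By $k=\sum_jja_{k,j}$ and \eqref{eq:nu}, we have $|\sum_kk\nu_k|\le J/B$. The two means of $Z$ therefore differ by
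\[
\Delta=\frac M4\sum_k(1-k)\nu_k=(1+o(1))\frac{M\varepsilon_*}4=M^{1-o(1)}.
\]
Under each prior, $n$ is thus within $\Delta/4$ of the mean of $Z$ with probability $1-o(1)$.

Given any estimator, test between the priors by comparing it with the midpoint of the two means. The two error probabilities sum to at least $1-o(1)$. So under one prior the estimator misses $n$ by at least $\Delta/4$ with probability at least $1/2-o(1)$. Hence $R(M,p)\ge(1-o(1))\Delta^2/32$. Together with \eqref{eq:epsstar}, this is the lower bound in Theorem~\ref{thm:minimax}(ii). All clusters used have size at most $4/\sigma\le4/p$. \qed

\subsection{Fixed Sampling Probability}

We prove Theorem~\ref{thm:minimax}(i). The $v_k$ are bounded and $v_2>0$, so $v_k/k$ attains its maximum at some $k\ge2$. Fix this $k$. By \eqref{eq:var}, the risk of $\CPE$ is at most $Mv_k/k$.

For the lower bound, fix $\pi_2,\dots,\pi_k>0$ with $\sum_ii\pi_i<1$. For $s\in\mathbb R^{k-1}$ take $n_i^*=\lfloor\pi_iM+s_i\sqrt M\rfloor$ for $2\le i\le k$. Make the other records singletons, and label all records at random. The vector $N=(n_2',\dots,n_k')$ is then sufficient for $s$. It is a sum of independent bounded lattice vectors, one for each cluster. Let $\Sigma_i$ be the covariance of the vector from a cluster of size $i$. Put $\Sigma=\sum_i\pi_i\Sigma_i$ and $A=(a_{i,j})_{2\le i,j\le k}$. The matrix $A$ is triangular and invertible.

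The vector from a cluster of size $k$ equals zero, and equals each unit vector, with positive probability. The lattice local limit theorem therefore applies to the sum of these vectors, and the central limit theorem applies to the independent remainder. With $\xi$ independent and uniform on $[0,1)^{k-1}$, it follows that for each $s$
\[
M^{-1/2}(N+\xi-MA^\top\pi)\longrightarrow\mathcal N(A^\top s,\Sigma)\qquad\text{in total variation}.
\]
Adding $\xi$ loses no information.

Let $c_j=g_j/P_j-j$ for $2\le j\le k$. Since $\sum_jjn_j'=M$, we have $\CPE=M+c^\top N$. Theorem~\ref{thm:unbiased} then gives
\[
n=M+Mc^\top A^\top\pi+\sqrt M\,c^\top A^\top s+O(1),\qquad c^\top\Sigma c=\sum_i\pi_iv_i .
\]
Take a finitely supported prior on $s$. The centered and rescaled estimator may be clipped to a bounded interval, so the loss is bounded and Bayes risks converge. Thus $\liminf R(M,p)/M$ is at least the Bayes risk for estimating $c^\top\mu$ from one observation of $\mathcal N(\mu,\Sigma)$, where $\mu=A^\top s$. As $\mu$ ranges over all of $\mathbb R^{k-1}$, the supremum of these Bayes risks is the Gaussian minimax risk $c^\top\Sigma c\ge\pi_kv_k$. Let $\pi_k\uparrow1/k$. \qed

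\subsection{The Remaining Range}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(iii)]
Put $T(p)=\log(M^2/R(M,p))$, which is nondecreasing in $p$ by Theorem~\ref{thm:monotone}. Part (ii) holds along every admissible sequence, and $e/\pi^2=0.275\ldots$. So there is $c>0$ such that, for large $M$,
\[
0.2\,pL^2\le T(p)\le0.3\,pL^2\qquad\text{whenever }1/(cL^2)\le p\le c/L.
\]
For smaller $p$ we have $\log4\le T(p)\le0.3/c$, where the lower bound comes from the constant estimator $(M+1)/2$. For $c/L\le p\le1/2$ we have $0.2\,cL\le T(p)\le T(1/2)=L+O(1)$, by part (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first claim follows from part (iii) and monotonicity, and the second from \eqref{eq:vbound}. Now let $pL\to0$. By Theorem~\ref{thm:unbiased} it suffices to treat $\CPE$. By Theorem~\ref{thm:monotone} we may increase $p$ so that also $pL^2\to\infty$. Fix an integer $t\ge1$ and apply the lower bound in part (ii) to databases of $M^t$ records with clusters of size at most $4/p$. Comparing with the risk of $\CPE$ gives
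\[
M^{2t-o(1)}\le M^t\max_{k\le4/p}v_k .
\]
So $v_k\ge M^{t-o(1)}$ for some $k\le4/p\le M$. A database of $M$ records that contains a cluster of this size has $\V[\CPE]\ge M^{t-o(1)}$.
\end{proof}

\end{document}
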